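# Sharp Finite Sample Guarantees for Maximum Likelihood under Arbitrary Parameter Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameters of a graphical model are shared so that the model can be learned from little data. Niculescu, Mitchell and Rao derived the Maximum Likelihood Estimator (MLE) for sharing that follows a partition, and proved that it converges with infinite data. This paper determines the accuracy of the MLE on finite samples, for any pattern of sharing and any further linear constraints. First, for a correct model with $m$ distinct parameters and $d$ degrees of freedom, we prove that $n$ complete examples give squared Hellinger error $O\big((d\log(em/d)+\log(1/\delta))/n\big)$ with probability $1-\delta$. The bound does not depend on the size of the network, on how often a parameter is reused, or on how small the probabilities are. Second, we give a rate that holds when the domain knowledge is wrong. Third, we show that the closed form estimators of Niculescu, Mitchell and Rao attain the optimal error $O((d+\log(1/\delta))/n)$. Finally, an example shows that the MLE does incur the factor $\log(em/d)$ when sharing overlaps. The main tool is a new covering theorem for polyhedra.

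## 1 Introduction

When training data is scarce, a domain expert can help by declaring that certain probabilities in a graphical model are equal. Counts from different parts of the model can then be pooled. The pattern of equalities may be simple, as when a Markov chain uses one transition table at all times. It may also be overlapping, as when that table is known to be symmetric.

Niculescu, Mitchell and Rao [13] studied such knowledge at the level of single parameters. Their main result, Theorem 3.1 of [13], gives the MLE when the conditional probability distributions (CPDs) are partitioned into classes and each parameter is either common to a whole class or private to one CPD. The accompanying guarantee, Theorem 3.3 of [13], is almost sure convergence. This leaves two questions. How accurate is the estimator on the small samples for which sharing is intended? And what happens without the partition?

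This paper answers both. Let $m$ be the number of distinct parameters, $d\ge2$ the number of degrees of freedom, and $n$ the number of examples. When the knowledge is correct and $n\ge d\log(em/d)$, the worst case squared Hellinger error of the MLE, over all networks and all patterns of sharing, is of order

$$\frac{d\log(em/d)}{n}.$$

The difficulty is that one example may use a parameter an arbitrarily large number of times, depending on earlier outcomes in that example. The counts therefore need not concentrate, and the constraints carry errors from one parameter to another.

Section 3 describes the framework and proves the upper bounds, for correct and for incorrect knowledge, from a lemma on finite test sets. Section 4 constructs these sets. Section 5 applies the result to the four closed form estimators of [13]. Section 6 gives an example that matches the upper bound, and Section 7 concludes. We first review earlier work.

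## 2 Related Work

Besides sharing within a partition, [13] treats hierarchical sharing and the sharing of probability masses and ratios. Its sequel [14] treats general constraints by numerical optimization. Formulas of this product type also arise for staged trees [6].

For networks without sharing, sample complexity bounds go back to Dasgupta [5]. Bhattacharyya et al. [2] obtain bounds in KL divergence for the add-one estimator that are optimal up to logarithmic factors. With sharing, the standard tool for the MLE is bracketing entropy [17]. For a network with $T$ variables it leads to an error of order $d\log(nT)/n$, which for a fixed sharing scheme grows without bound in $T$. Foster, Block and Misra [8] prove bounds free of $T$ for finite classes of sequence models, and Shekhtman et al. [16] treat smooth parametric classes under regularity conditions. Estimators based on robust tests [1] need fewer assumptions, but their analysis says nothing about the MLE. To our knowledge, no earlier bound for the MLE under general sharing is free of both $T$ and $\log n$.

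Several ingredients below have precedents. Lemma 3.1 is an exchange argument of the kind used in separable convex optimization [9]. Lemma 3.2 is a form of known comparisons between the Hellinger distance and its stepwise version [10], [11]. Theorem 4.1 is a counterpart of the ratio covers of Compton et al. [4], who dominate every point of a convex set from above. We need points from below, as in approximate Pareto sets [15], but with no dependence on the numerical range of the coordinates. The example in Section 6 adapts a phenomenon found by Lattimore [12] for least squares with adaptively chosen covariates.

## 3 An Unrestricted Parameter Sharing Framework

Consider a Bayesian network of known structure with $T$ variables, each taking finitely many values. A CPD is the distribution of one variable for one instantiation of its parents. We make two assumptions.

**Unrestricted Sharing.** Each entry of each CPD is either a known number or one of the parameters $\theta_1,\dots,\theta_m$. A parameter may occur any number of times, in any CPDs.

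**Linear Domain Knowledge.** The admissible parameter vectors form a bounded set $\Theta$ of dimension $d\ge1$, which is the intersection of $\mathbb R_+^m$ with an affine subspace. Every CPD sums to one on $\Theta$.

The partitions and Parameter Sharing Trees of [13] satisfy both assumptions, and hence so do fully observed Dynamic Bayes Nets and Module Networks. Symmetric and doubly stochastic tables also qualify. A linear inequality is expressed by a slack parameter that occurs in no CPD, which raises $m$ by one.

Write $P_\theta$ for the joint distribution. The likelihood $\mathcal L(\theta)$ of a complete dataset is a constant times $\prod_j\theta_j^{N_j}$, where $N_j$ is the pooled count of parameter $j$. Maximizing $\log\mathcal L$ over $\Theta$ is a concave program. To allow for numerical solutions, we call $\hat\theta\in\Theta$ a *$\gamma$-MLE* if $\mathcal L(\hat\theta)\ge e^{-\gamma}\max_\Theta\mathcal L$. An MLE is the case $\gamma=0$.

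An MLE may give probability zero to a possible event, so its KL error can be infinite. We use the squared Hellinger distance

$$h^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2=1-\sum_x\sqrt{P(x)Q(x)}.$$

Total variation distance is at most $\sqrt2\,h$. Throughout, $C$ and $c$ denote positive universal constants.

### 3.1 Learning - Full Data Observability, Correct Domain Knowledge

Our main result is the following.

**THEOREM 3.1.** *Assume Unrestricted Sharing and Linear Domain Knowledge, and let $n$ examples be drawn independently from $P_{\theta^*}$, where $\theta^*\in\Theta$. For any $\gamma\ge0$ and $0<\delta<1$, with probability at least $1-\delta$ every $\gamma$-MLE satisfies*

$$h^2(P_{\theta^*},P_{\hat\theta})\le C\,\frac{d\log(em/d)+\log(1/\delta)+\gamma}{n}.$$

The true parameter may lie on the boundary of $\Theta$, and the maximizer need not be unique. Since $d\log(em/d)\le m$, the error of the MLE is always $O(m/n)$ at fixed confidence. When $m=O(d)$ it is $O((d+\log(1/\delta))/n)$, which no estimator can improve even for a single multinomial [3]. For instance, from $n$ trajectories of a symmetric or doubly stochastic chain with $k$ states and a known start, the MLE learns the law of the whole trajectory with error $O(k^2/n)$, whatever the length and the mixing time.

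The proof shows that an inaccurate MLE forces one of a few fixed, inaccurate parameter vectors to have high likelihood. It uses three lemmas. Fix any $\theta^*\in\Theta$, and write $v\sqsubseteq u$ if each $v_j$ lies between $0$ and $u_j$.

**LEMMA 3.1.** *Suppose $\mathcal L(\theta^*)>0$ and $\hat\theta$ is a $\gamma$-MLE. If $\theta\in\Theta$ and $\theta-\theta^*\sqsubseteq\hat\theta-\theta^*$, then $\mathcal L(\theta)\ge e^{-\gamma}\mathcal L(\theta^*)$.*

*Proof of Lemma 3.1:* The point $\theta'=\theta^*+\hat\theta-\theta$ satisfies the linear equations, and $\theta'_j$ lies between $\theta_j^*$ and $\hat\theta_j$. So $\theta'\in\Theta$. Moreover

$$\theta_j\theta'_j-\theta_j^*\hat\theta_j=(\theta_j-\theta_j^*)(\hat\theta_j-\theta_j)\ge0.$$

Hence $\mathcal L(\theta^*)\mathcal L(\hat\theta)\le\mathcal L(\theta)\mathcal L(\theta')\le e^\gamma\mathcal L(\theta)\mathcal L(\hat\theta)$. Divide by $\mathcal L(\hat\theta)>0$. $\square$

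For $t\ge-\theta_j^*$ put $\rho_j(t)=\frac12\big(\sqrt{\theta_j^*+t}-\sqrt{\theta_j^*}\big)^2$. An *error measure* is a function

$$\Psi(u)=E\,\varphi\Big(\sum_jW_j\,\rho_j(u_j)\Big),\qquad u\in\mathbb R^m,\ u\ge-\theta^*,$$

where $\varphi$ is continuous, concave and nondecreasing with $\varphi(0)=0$, and $W$ is a nonnegative random vector with finitely many values. Every error measure has three properties.

* **(a)** $\Psi$ is continuous, $\Psi(0)=0$, and $v\sqsubseteq u$ implies $\Psi(v)\le\Psi(u)$.
* **(b)** The gain in $\Psi$ from a given move of one coordinate away from zero does not increase when other coordinates are moved away from zero.
* **(c)** $\Psi(\lambda u)\ge\lambda^2\Psi(u)/4$ for $0\le\lambda\le1$.

Property (a) is immediate, and (b) follows from concavity of $\varphi$. For (c), the identity $2\rho_j(t)=t^2/\big(\sqrt{\theta_j^*+t}+\sqrt{\theta_j^*}\big)^2$, valid for $t\ne0$, gives $\rho_j(\lambda t)\ge\lambda^2\rho_j(t)/4$. Then use $\varphi(\alpha s)\ge\alpha\varphi(s)$ for $0\le\alpha\le1$.

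**LEMMA 3.2.** *Draw $X$ from $P_{\theta^*}$, and let $W_j$ be the number of entries labelled $\theta_j$ in the $T$ CPDs used by $X$. With $\varphi(s)=\min(1,s)$, every $u\in\Theta-\theta^*$ satisfies*

$$\Psi(u)/8\le h^2(P_{\theta^*},P_{\theta^*+u})\le10\,\Psi(u).$$

*Proof of Lemma 3.2:* Write $P=P_{\theta^*}$ and $Q=P_{\theta^*+u}$. If a CPD equals $p$ under $P$ and $q$ under $Q$, call $a=\sum_s\sqrt{p_sq_s}$ its affinity. Let $A(x)$ be the product of the affinities of the CPDs used by $x$, and put $\Phi=1-E_PA$. The sum of $1-a$ over these CPDs is $S=\sum_jW_j\rho_j(u_j)$. Since $1-e^{-S}\le1-A\le\min(1,S)$, we have $\Psi/2\le\Phi\le\Psi$. It remains to show $\Phi/4\le h^2\le10\Phi$.

Let $R$ be the network with CPDs $\sqrt{p_sq_s}/a$, chosen arbitrarily when $a=0$. Then $\sqrt{PQ}=AR$, so

$$h^2=\sum_xR(1-A)\ge\sum_x\sqrt{PQ}\,(1-A).$$

Multiply $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$ by $1-A$ and sum over $x$. This gives $\Phi\le4h^2$.

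For the other bound, order the variables topologically and fix the values of an initial segment. Let $D$ and $\Phi$ now denote the squared Hellinger distance and the quantity above for the remaining variables. We prove $g(D)\le10\Phi$, where $g(t)=t+t^2$, by backward induction. Both sides vanish when no variable remains.

Otherwise let $p,q,a$ describe the next CPD, put $\beta=1-a$, and let $D_s,\Phi_s$ be the values after outcome $s$. Then

$$D=\beta+\sum_s\sqrt{p_sq_s}\,D_s,\qquad\Phi=\beta+a\sum_sp_s\Phi_s.$$

Let $\bar D$ and $\sigma^2$ be the mean and variance of $D_s$ under $p$. By Cauchy–Schwarz,

$$D=\beta+a\bar D+\sum_s(\sqrt{q_s}-\sqrt{p_s})\sqrt{p_s}\,(D_s-\bar D)\le\bar D+\beta+\sigma\sqrt{2\beta}.$$

Put $G=\sum_sp_sg(D_s)=g(\bar D)+\sigma^2$, so that $G\le2$. The function $g$ is increasing and 3-Lipschitz on $[0,1]$, and $3\sigma\sqrt{2\beta}\le\sigma^2+4.5\beta$. Therefore

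$$g(D)\le G+7.5\beta\le aG+9.5\beta\le10\Phi,$$

where the last step uses the induction hypothesis. $\square$

The third lemma is the core of the argument and is proved in Section 4.

**LEMMA 3.3.** *For every error measure $\Psi$ and every $\varepsilon>0$ there is a test set $\mathcal N\subseteq\Theta-\theta^*$, of size at most $(22m/d)^{17d}$, such that:*

1. *$\Psi(v)\ge\varepsilon/288$ for all $v\in\mathcal N$;*
2. *for each $u\in\Theta-\theta^*$ with $\Psi(u)\ge\varepsilon$, some $v\in\mathcal N$ satisfies $v\sqsubseteq u$.*

*Proof of Theorem 3.1:* Take $\Psi$ from Lemma 3.2 and $\mathcal N$ from Lemma 3.3. Neither depends on the data, and $\mathcal L(\theta^*)>0$ almost surely. Suppose some $\gamma$-MLE has $h^2(P_{\theta^*},P_{\hat\theta})\ge10\varepsilon$. Then $\Psi(\hat\theta-\theta^*)\ge\varepsilon$, so by Lemmas 3.3 and 3.1 some $v\in\mathcal N$ satisfies

$$\mathcal L(\theta^*+v)\ge e^{-\gamma}\mathcal L(\theta^*).$$

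For fixed $v$, Markov's inequality applied to the square root of the likelihood ratio bounds the probability of this event by

$$e^{\gamma/2}\big(1-h^2(P_{\theta^*},P_{\theta^*+v})\big)^n\le\exp\big(\gamma/2-n\varepsilon/2304\big).$$

The sum over $\mathcal N$ is at most $\delta$ when

$$n\varepsilon=2304\,\big(17d\log(22m/d)+\log(1/\delta)+\gamma/2\big).$$

Since $\log(22m/d)\le4\log(em/d)$, the theorem follows. $\square$

### 3.2 Learning - Full Data Observability, Incorrect Domain Knowledge

The expert may be wrong about the structure or the sharing. Let the examples be drawn independently from any distribution $P$ for which $KL(P,P_\theta)$ is finite somewhere on $\Theta$, and let $\theta^*$ minimize this divergence. Following [13], the True Probabilistic Count $TPC_j$ is the expected count of parameter $j$ in one example. Note that $\theta_j^*>0$ whenever $TPC_j>0$. Sums in this subsection run over such $j$.

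**THEOREM 3.2.** *With probability at least $1-\delta$, every MLE satisfies*

$$\sum_jTPC_j\Big(\sqrt{\hat\theta_j/\theta_j^*}-1\Big)^2\le C\,T\,\frac{d\log(em/d)+\log(1/\delta)}{n}.$$

By the Borel–Cantelli lemma, each parameter with $TPC_j>0$ converges almost surely. This extends the consistency theorem of [13] to arbitrary sharing and supplies a rate. The factor $T$ is now unavoidable. If all variables copy one fair coin toss but are modelled as independent with a shared bias, the left side is of order $T/n$.

*Proof of Theorem 3.2:* The left side is $\Psi(\hat\theta-\theta^*)$ for the error measure with $\varphi(s)=s$ and $W_j=2\,TPC_j/\theta_j^*$, where $W_j=0$ if $TPC_j=0$. Fix $\theta\in\Theta$ and put $r_j=\theta_j/\theta_j^*$. Optimality of $\theta^*$ gives $\sum_jTPC_j(r_j-1)\le0$.

The likelihood ratio of one example is a product of $T$ factors, each equal to $1$ or to some $r_j$. By the AM–GM inequality and the identity $2(\sqrt r-1)=(r-1)-(\sqrt r-1)^2$,

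$$E_P\Big(\frac{P_\theta(X)}{P_{\theta^*}(X)}\Big)^{1/(2T)}\le1+\frac1T\sum_jTPC_j(\sqrt{r_j}-1)\le1-\frac{\Psi(\theta-\theta^*)}{2T}.$$

So for each $v$ in the test set, $\mathcal L(\theta^*+v)\ge\mathcal L(\theta^*)$ has probability at most $\exp(-n\varepsilon/(576T))$. Lemmas 3.1 and 3.3 and a union bound finish the proof as before. $\square$

## 4 Constructing Test Sets

We use a standard counting fact, which follows from Sauer's lemma [7, Chapter 4].

**Pattern Bound.** Let $M\ge d\ge1$. On an affine space of dimension at most $d$, a list of at most $M$ weak affine inequalities takes at most $(eM/d)^d$ patterns of truth values.

### 4.1 Covering a Polyhedron from Below

Inequalities between vectors are coordinatewise.

**THEOREM 4.1.** *Let $1\le d\le m$, and let $K$ be the intersection of $\mathbb R_+^m$ with an affine subspace of dimension at most $d$. There is a set $V\subseteq K$ of size at most $(22m/d)^{13d}$ such that every $u\in K$ satisfies $v\le6u$ for some $v\in V$.*

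The bound does not depend on the coefficients that define $K$. Convexity alone would not suffice, since the region $xy\ge1$ of the positive quadrant has no finite cover of this kind.

*Proof of Theorem 4.1:* For $u\in K$, let $F(u)$ be the face of $K$ consisting of the points that vanish wherever $u$ does.

**STEP 1. Reduce to rigid points.** A *move* replaces $u$ by a point $u'\in K$ such that, for some integer $k\ge1$,

$$u'\le(1+k/d)\,u\qquad\text{and}\qquad\dim F(u')\le\dim F(u)-k.$$

Call $u$ *rigid* if it admits no move. Along any sequence of moves the integers $k$ sum to at most $d$. So from any $u$ we reach a rigid point that is at most $e\,u$. As $2e<6$, it suffices to find $v\le2u$ for each rigid $u$.

By the Pattern Bound there are at most $(em/d)^d$ faces $F(u)$. Fix one of them, $F$, and consider the rigid points $u$ with $F(u)=F$. They have a common support $J$.

**STEP 2. A few coordinates control the rest.** We claim that for each integer $1\le k\le d$ there is a set $B_k\subseteq J$, depending on $u$, with $|B_k|<k$ and

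$$\sum_{j\in J}\frac{z_j}{u_j}\le\frac{2md}{k}\quad\text{for all }z\in F\text{ such that }z_j\le2u_j\text{ on }B_k.\tag{4.1}$$

Put $\lambda=1+d/k\ge2$. Let $z^*$ maximize $f(z)=\sum_Jz_j/u_j$ over $\{z\in F:z\le\lambda u\}$, so that $f(z^*)\le m\lambda\le2md/k$. Let $I=\{j\in J:z_j^*=\lambda u_j\}$, and let $r$ be the rank of the coordinate functionals indexed by $I$ on the direction space of $F$. The point

$$u'=u+\tfrac kd(u-z^*)=\tfrac kd(\lambda u-z^*)$$

lies in $F$, vanishes on $I$, and is at most $(1+k/d)u$. Thus $\dim F(u')\le\dim F-r$, and rigidity forces $r<k$.

By linear programming duality, there are $\mu_j\ge0$, $j\in I$, such that $z^*$ maximizes $f(z)-\sum_I\mu_jz_j$ over all of $F$. By Carathéodory's theorem for cones, we may take at most $r$ of the $\mu_j$ nonzero while changing this function on $F$ only by a constant. Let $B_k$ be their support. For $z$ as in (4.1) we have $z_j\le z_j^*$ on $B_k$, and hence $f(z)\le f(z^*)$. This proves the claim. In particular $B_1$ is empty, so $F$ is bounded.

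**STEP 3. Describe $u$ by a sequence of records.** For $j\in J$, let $\bar u_j$ be the integer power of two in $[u_j,2u_j)$. The *record* of a set $B\subseteq J$ consists of $B$ and the values $\bar u_j$ for $j\in B$. Let $z(B)$ be the unique maximizer of $\sum_J\log z_j$ over

$$\{z\in F:z_j\le\bar u_j\text{ for all }j\in B\}.$$

It is determined by $F$ and the record. Since $u$ is feasible, $z(B)$ is positive on $J$, and first order optimality gives

$$\sum_{j\in J}u_j/z_j(B)\le m.\tag{4.2}$$

We take $v=z(J)$, which satisfies $v\le2u$. By the Lagrange conditions and Carathéodory's theorem, $v=z(B)$ for some $B$ with $|B|\le d$. Let $k_*$ be the power of two with $d<k_*\le2d$, and call this set $B_{k_*}$. It remains to count the possible sequences of records of $B_1,B_2,B_4,\dots,B_{k_*}$.

**STEP 4. Count the records.** Fix $k\in\{2,4,\dots,k_*\}$ and the record of $B_{k/2}$. This fixes $z=z(B_{k/2})$. Put $t_j=\max(\bar u_j/z_j,\ z_j/\bar u_j)$. By (4.1) and (4.2),

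$$\sum_{j\in J}t_j\le2\Big(m+\frac{4md}k\Big)\le\frac{12md}{k}.$$

Give a record with set $B$ the weight $\prod_{j\in B}k/(mt_j)$. As $\bar u_j$ ranges over all integer powers of two, the values $1/t_j$ sum to at most $4$. So all conceivable records together weigh at most $(1+4k/m)^m\le e^{4k}$.

On the other hand, $|B_k|<k\le2m$. By the AM–GM inequality, padded with ones to $k$ factors, the reciprocal weight of any record of $B_k$ that occurs is at most

$$\prod_{j\in B_k}\Big(1+\frac{mt_j}k\Big)\le\Big(1+\frac{12m^2d}{k^3}\Big)^k\le\Big(\frac{20m^3}{k^3}\Big)^k.$$

Since $20e^4<11^3$, at most $(11m/k)^{3k}$ records occur at this stage. Writing $k=2^{-i}k_*$, the logarithm of the number of sequences is at most

$$\sum_{i\ge0}6d\,2^{-i}\log\big(11\cdot2^im/d\big)=12d\log(22m/d).$$

Multiplying by the number of faces proves the theorem. $\square$

### 4.2 From Covers to Test Sets

We round $u$ towards zero twice, ignoring the constraints, and then restore the constraints with Theorem 4.1.

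*Proof of Lemma 3.3:* Let $L$ be the direction space of $\Theta$, so that $\Theta-\theta^*=\{u\in L:u\ge-\theta^*\}$. Take $u$ in this set with $\Psi(u)\ge\varepsilon$. The inequalities $u_j\ge0$ have at most $(em/d)^d$ patterns on $L$. Fix the pattern and reflect coordinates so that $u\ge0$. Put $\eta=\varepsilon/d$, and write $w[j\to t]$ for $w$ with its $j$th coordinate set to $t$.

**STEP 1. Coarse rounding.** Start from $w=0$ and process $j=1,\dots,m$ in order. For the current $w$, put

$$f_j(t)=\Psi(w[j\to t])-\Psi(w),\qquad k_j=\min\Big(\lfloor f_j(u_j)/\eta\rfloor,\ d-\sum_{i<j}k_i\Big).$$

Set $w_j$ to the least $t\ge0$ with $f_j(t)=k_j\eta$. By (a), this value exists and is at most $u_j$.

The final $w$ is determined by the integers $k_j$, whose sum is at most $d$. It therefore has at most $\binom{m+d}{d}\le(2em/d)^d$ possible values. If $\sum_jk_j=d$, then $\Psi(w)=\varepsilon$; in this case put $w'=w$ and go to Step 3.

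**STEP 2. Fine rounding.** Otherwise $f_j(u_j)-f_j(w_j)<\eta$ for every $j$. For the final $w$ and $t\ge w_j$, put $g_j(t)=\Psi(w[j\to t])-\Psi(w)$. By (b), $g_j(u_j)<\eta$.

Let $q=\lceil2m/d\rceil$. For $0\le i<q$, let $t_{ji}$ be the least $t\ge w_j$ with $g_j(t)=i\eta/q$, when there is one. Let $w'_j$ be the largest $t_{ji}$ not exceeding $u_j$. Then $g_j(u_j)-g_j(w'_j)<\eta/q$. Raising the coordinates from $w'$ to $u$ one at a time and using (b), we get

$$\Psi(u)-\Psi(w')\le m\eta/q\le\varepsilon/2.$$

Given $w$, the vector $w'$ is determined by the truth values of at most $mq\le3m^2/d$ inequalities $u_j\ge t_{ji}$ on $L$. So it has at most $(3em^2/d^2)^d$ possible values.

**STEP 3. Restoring the constraints.** In both cases $0\le w'\le u$ and $\Psi(w')\ge\varepsilon/2$. Apply Theorem 4.1 to $K=(L-w')\cap\mathbb R_+^m$, which contains $u-w'$. It gives $y\in K$ with $y\le6(u-w')$, taken from a set that depends only on $w'$ and the sign pattern. The point $v=(w'+y)/6$ lies in $L$ and satisfies

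$$w'/6\le v\le u.$$

In the original coordinates, therefore, $v\sqsubseteq u$ and $v\in\Theta-\theta^*$. By (a) and (c), $\Psi(v)\ge\Psi(w')/144\ge\varepsilon/288$.

Let $\mathcal N$ consist of all points $v$ obtained in this way. Its size is at most

$$(em/d)^d\,(2em/d)^d\,(3em^2/d^2)^d\,(22m/d)^{13d}\le(22m/d)^{17d}.\qquad\square$$

## 5 Sharing with Closed Form Estimators

For the estimators of [13] the logarithmic factor disappears. We describe them together in the manner of staged trees [6].

**Free Dice Assumption.** There are finitely many dice, each with an unconstrained probability vector. Each CPD is sampled by a finite decision tree of rolls, whose leaves are distinct values of the variable. A die may serve in any number of CPDs. Here $d$ is the total number of faces minus the number of dice.

The likelihood factors over the dice, so the MLE gives each die its pooled relative frequencies. A die that is never rolled may be set arbitrarily. Each of the four settings of [13] has this form, after omitting outcomes forced to have probability zero.

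* *Sharing within a partition (Theorem 3.1 of [13]).* Each class has a die whose faces are its shared parameters and the face "local". On that face, a die private to the CPD chooses a local parameter.
* *Parameter Sharing Trees (Theorem 4.1 of [13]).* Each node has a die whose faces are the parameters shared there and, at internal nodes, the face "descend". A CPD descends to the child whose scope contains it.
* *Probability Mass Sharing (Theorem 5.1 of [13]).* A common die chooses a type, and a private die chooses a value of that type.
* *Probability Ratio Sharing (Theorem 5.2 of [13]).* A private die chooses a type or an untyped value, and a common die for each type chooses the position within it.

**THEOREM 5.1.** *Under the Free Dice Assumption, let $n$ examples be drawn independently from a distribution $P$ in the model. With probability at least $1-\delta$, the distribution $\hat P$ given by the MLE satisfies*

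$$h^2(P,\hat P)\le C\,\frac{d+\log(1/\delta)}{n}.$$

Thus all four formulas attain the optimal worst case rate without any smoothing. The theorem also covers nested combinations of the four kinds of knowledge, although ratio constraints are not linear in the original parameters.

*Proof of Theorem 5.1:* A die with $k$ faces can be simulated by tossing $k-1$ coins in order and stopping at the first head. Every probability vector arises in this way. Replace each variable by a sequence of binary variables that record these tosses, padded with zeros. Give each new variable all earlier ones as parents, and use known CPDs for padding and for impossible histories.

The recoding is one-to-one on possible outcomes, so it preserves likelihoods and Hellinger distances. The new network has $d$ free coins, and hence $m=2d$ parameters. Now apply Theorem 3.1. $\square$

## 6 Example

We now show that overlapping equalities between single parameters are enough to produce the logarithm in Theorem 3.1.

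### 6.1 A Network that Performs a Binary Search

A *coin of mean $\mu$* is a CPD giving probabilities $(1\pm\mu)/2$ to the values $\pm1$. Sharing can average two coins $(p,\bar p)$ and $(q,\bar q)$. The three CPDs

$$(p_1,p_2,\bar p),\qquad(p_1,p_3),\qquad(p_2,p_3)$$

force $p_1=p/2$, and three more force $q_1=q/2$. The CPDs $(p_1,q_1,\bar s)$ and $(s,\bar s)$ then force $s=(p+q)/2$. This uses eight new parameters, all determined by $p$ and $q$, and does not restrict $p$ or $q$.

Fix an integer $J\ge1$. A *unit* starts from two free coins of means $a,z\in[-1,1]$. Swapping entries gives mean $-a$, and repeated averaging gives mean $\tau a$ for every multiple $\tau$ of $4^{-J}$ in $[-1,1]$. Two more averagings for each $\tau$ give mean $(z-\tau a)/4$. In all there are at most $6\cdot4^J+1$ averagings. So a unit has dimension two and at most $4^{J+3}$ parameters.

A unit supports two tests.

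* The *short test* tosses the coin of mean $a/2$ once.
* The *long test* has $J$ rounds and starts from $\tau_1=0$. Round $j$ tosses the coin of mean $(z-\tau_ja)/4$ exactly $16^j$ times. Let $\xi_j$ be $4^{-j}$ times the sum of the outcomes, and let $s_j$ be its sign, with $s_j=1$ at zero. Then $\tau_{j+1}=\tau_j+4^{-j}s_j$.

The network has $\lfloor d/2\rfloor$ units with disjoint parameters. Its first variable has a known distribution and selects a task. For each unit, it selects the long test with probability $1/n$ and the short test with probability $J/(10^4n)$. With total probability $1/(10n)$ it selects a single draw from one of the CPDs constructed above, so that all of them are reachable. Otherwise it selects nothing. This is a valid distribution when $n\ge dJ$.

The later variables carry out the task. They take values in $\{-1,0,1\}$, have all earlier variables as parents, and equal zero when unused. The true parameter has $a=z=0$ in every unit, so all coins are fair.

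### 6.2 Results and Discussion

**THEOREM 6.1.** *Let $m>d\ge2$ and $n\ge d\log(em/d)$. There are a network with at most $m$ parameters and dimension at most $d$, and a true parameter $\theta^*$, such that every choice of MLE satisfies*

$$E\,h^2(P_{\theta^*},P_{\hat\theta})\ge c\,\frac{d\log(em/d)}{n}.$$

*In this network no parameter occurs twice in a CPD, and the only equations are that the CPDs sum to one.*

Integrating Theorem 3.1 over $\delta$ gives the matching upper bound. The mechanism is that each round of the long test lends spurious support to a positive value of $a$, and later rounds do not cancel it.

*Proof of Theorem 6.1:* Put $J=\lfloor\log_4(m/d)\rfloor-3$, and let $J_0$ be a sufficiently large universal constant. We use twice the consequence $E|\xi|\ge(E\xi^2)^{3/2}/(E\xi^4)^{1/2}$ of Hölder's inequality.

If $J<J_0$, then $m/d$ is bounded. Take one unconstrained variable, uniformly distributed on $d+1$ values. Each centered count has variance $\sigma^2=nd/(d+1)^2\ge1/4$ and fourth moment at most $3\sigma^4+\sigma^2\le7\sigma^4$. Its mean absolute value is thus at least $\sigma/3$. So the expected total variation error is at least $\frac16\sqrt{d/n}$, and $Eh^2\ge d/(72n)$.

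Now let $J\ge J_0$ and use the network above, noting that $n\ge dJ$. The likelihood factors over the units. Fix one unit. With probability at least $1/e-1/10-1/10>1/6$, the sample contains exactly one long test of this unit, at most $J/1000$ short tests of it, and no single draws. Condition on any such sequence of tasks.

All tosses are fair, so the $\xi_j$ are independent, with mean $0$, variance $1$ and fourth moment at most $3$. Hence $1/\sqrt3\le E|\xi_j|\le1$. The variable $Z=\sum_j4^j\xi_j\big/\big(\sum_j16^j\big)^{1/2}$ has $EZ^2=1$. By Chebyshev's inequality and the choice of $J_0$, with probability at least $1/2$,

$$J/2\le\sum_j|\xi_j|\le2J\qquad\text{and}\qquad Z^2\le J/1000.$$

Assume this event. Put $\tau=\tau_{J+1}$ and $r_j=4^{j-1}(\tau-\tau_j)$, so that $1/6\le s_jr_j\le1/3$. For a candidate $(a,z)$, put $b=(z-\tau a)/4$ and

$$y_j=4^{j-1}(z-\tau_ja)=4^jb+ar_j.$$

Let $\ell(a,z)$ be the log-likelihood ratio of the long test against the truth. Since $x-x^2\le\log(1+x)\le x-x^2/3$ for $|x|\le1/2$,

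$$\sum_j(\xi_jy_j-y_j^2)\le\ell(a,z)\le\sum_j(\xi_jy_j-y_j^2/3).$$

At $(a,z)=(1/2,\tau/2)$ we have $y_j=r_j/2$, and so

$$\ell(1/2,\tau/2)\ge\sum_j\big(|\xi_j|/12-1/36\big)\ge J/72.$$

Suppose instead that $|a|\le1/1000$. Using $y_j^2\ge16^jb^2/2-a^2r_j^2$ and maximizing over $b$, we get

$$\ell(a,z)\le\tfrac32Z^2+\tfrac{|a|}3\sum_j|\xi_j|+\tfrac{Ja^2}{27}\le\frac{3J}{1000}.$$

Each short test changes the difference in log-likelihood between two candidates by at most $\log3<2$. Together they change it by at most $2J/1000$. As $1/72>5/1000$, every MLE has $|\hat a|>1/1000$. For each unit, this happens with probability at least $1/12$.

The distribution of the task is known, so $h^2(P_{\theta^*},P_{\hat\theta})$ is the average over tasks of the conditional squared Hellinger distances. A coin of mean $\mu$ has squared distance at least $\mu^2/8$ from a fair coin. Keeping only the short tests,

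$$E\,h^2(P_{\theta^*},P_{\hat\theta})\ge\Big\lfloor\frac d2\Big\rfloor\cdot\frac{J}{10^4n}\cdot\frac1{12}\cdot\frac{10^{-6}}{32}\ge c\,\frac{d\log(em/d)}{n}.\qquad\square$$

## 7 Summary and Future Work

We determined, up to universal constants, the worst case Hellinger error of the MLE in graphical models with arbitrary parameter sharing. It is $d\log(em/d)/n$, with no dependence on the size of the network. For the closed forms of [13] it reduces to the optimal order $d/n$, and overlapping sharing can raise it by the full logarithmic factor. The same test sets give a rate of convergence when the domain knowledge is wrong.

The results have limits. For overlapping sharing the MLE is found by concave programming rather than by a formula. The lower bound concerns the MLE and not other estimators, and our constants are far too large for choosing a sample size in practice. Reducing them is one direction for future work. Others are to find the exact rate for each individual sharing scheme, and to treat incomplete data, where the likelihood is no longer a monomial and the proof of Lemma 3.1 does not apply.

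## References

[1] Y. Baraud and L. Birgé, *Rho-estimators revisited: general theory and applications*, Annals of Statistics, 46 (2018), pp. 3767–3804.

[2] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran, *Near-optimal learning of tree-structured distributions by Chow-Liu*, Proceedings of STOC (2021).

[3] C. L. Canonne, *A short note on learning discrete distributions*, arXiv:2002.11457, 2020.

[4] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, *Ratio covers of convex sets and optimal mixture density estimation*, arXiv:2602.16142, 2026.

[5] S. Dasgupta, *The sample complexity of learning fixed-structure Bayesian networks*, Machine Learning, 29 (1997), pp. 165–180.

[6] E. Duarte, O. Marigliano, and B. Sturmfels, *Discrete statistical models with rational maximum likelihood estimator*, Bernoulli, 27 (2021), pp. 135–154.

[7] R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.

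[8] D. J. Foster, A. Block, and D. Misra, *Is behavior cloning all you need? Understanding horizon in imitation learning*, arXiv:2407.15007, 2024.

[9] D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, Journal of the ACM, 37 (1990), pp. 843–862.

[10] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[11] T. S. Jayram, *Hellinger strikes back: a note on the multi-party information complexity of AND*, Proceedings of APPROX-RANDOM (2009).

[12] T. Lattimore, *A lower bound for linear and kernel regression with adaptive covariates*, Proceedings of COLT (2023), pp. 2095–2113.

[13] R. S. Niculescu, T. M. Mitchell, and R. B. Rao, *Exploiting parameter related domain knowledge for learning in graphical models*, Proceedings of the SIAM International Conference on Data Mining (2005).

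[14] R. S. Niculescu, T. M. Mitchell, and R. B. Rao, *Bayesian network learning with parameter constraints*, Journal of Machine Learning Research, 7 (2006), pp. 1357–1383.

[15] C. H. Papadimitriou and M. Yannakakis, *On the approximability of trade-offs and optimal access of web sources*, Proceedings of FOCS (2000), pp. 86–92.

[16] E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni, and S. Tu, *Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization*, arXiv:2510.06434, 2025.

[17] W. H. Wong and X. Shen, *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Annals of Statistics, 23 (1995), pp. 339–362.
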